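# Hill-Climbing without Stationarity: A Selective Approach to the EBL Utility Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that learns from experience should deliver a performance element that works well on problems it has not yet seen. The PALO algorithm of Greiner and Jurišica does so when the problems are independent draws from one distribution: with probability $1-\delta$, its output is an $\epsilon$-local optimum and is no worse than the initial element. This paper obtains both conclusions on *every* stream of problems that does not depend on the learner's coins. Performance is measured on a window of future problems that the learner announces. We assume only non-negative costs, $K$ transformations, and a known bound $D$ on the cost of the initial element. For windows of length at least $w_0$, the learner waits, with probability $1-\delta$, for at most
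$$w_0\exp\Big(O\Big(\frac D\epsilon\Big(\frac1\delta+\ln\ln (K+2)\Big)\Big)\Big)$$
problems. We prove that this exponent is optimal up to a constant factor when $K\ge3$ and both $\delta$ and $\epsilon/D$ are below absolute constants. The same learner stops sooner on tamer streams. If costs drift by at most $V\ge\epsilon$, then $V$ replaces $D$ in the exponent, at the price of a factor $D/\epsilon$. For independent or Markov problems with bounded cost differences, the wait is polynomial, even if the mixing time is unknown.

## 1 Introduction

A change that makes a problem solver faster on some queries often makes it slower on others. Explanation-based learning (EBL) systems must therefore decide which changes to keep. Greiner and Jurišica [GJ92] treat this utility problem statistically. Their PALO algorithm tests transformations of the current performance element on sample queries, and climbs when the evidence is strong enough. Their Theorem 1 says that PALO uses polynomially many samples per step and, with high probability, returns an element that is at least as good as the initial one and within $\epsilon$ of each of its neighbors.

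As they point out, this theorem needs a stationary distribution. Users, however, change tasks, ask related questions in bursts, and return to old interests. If the queries are unrestricted, those that follow PALO's decision may be exactly the ones on which its choice is poor. Every deterministic learner has this weakness.

Work on *selective prediction* [Dru13, QV19, QV21] shows that a randomized learner can make accurate statements about an arbitrary sequence, provided it chooses when to speak and for how long its statement should hold. The strongest bound in that work for choosing among models [QV21] concerns expected loss. It treats an explicit finite class with bounded losses, and its algorithm fixes the window before seeing any data, so it waits equally long on easy and hard streams.

This paper uses selectivity to remove the distributional hypothesis from the PALO theorem. Section 2 defines what a learner must promise when there is no distribution. Section 3 presents S-PALO ("selective PALO"), proves that it keeps this promise on every stream independent of its coins, and bounds its waiting time in terms of how much the stream drifts. For independent queries, it recovers both conclusions of the original theorem from polynomially many samples. Section 4 describes a space of elements on which the exponent in the waiting time cannot be improved by more than a constant factor. Section 5 compares these results with earlier ones and identifies the ideas we have borrowed.

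## 2 Framework

We are given an initial element $\mathrm{PE}_0$ and a set $\mathcal T$ of $K\ge1$ transformations, each mapping elements to elements. The space of elements reachable from $\mathrm{PE}_0$ may be infinite. Solving query $q$ with element PE costs $c(\mathrm{PE},q)\in[0,\infty)$. The learner knows a number $D$ with $c(\mathrm{PE}_0,q)\le D$ for all $q$; the costs of other elements may be unbounded. It also receives $\epsilon\in(0,D]$, $\delta\in(0,1/2]$ and an integer $w_0\ge1$.

A *stream* is a sequence of queries $q_1,q_2,\dots$. It is either fixed in advance or drawn from an arbitrary process that is independent of the learner's coins. A *window* $W$ is a finite interval of times, and
$$c_W(\mathrm{PE})\stackrel{def}{=}\frac1{|W|}\sum_{t\in W}c(\mathrm{PE},q_t).$$

After seeing $t$ queries, the learner may halt and return an element PE together with a length $w\ge w_0$. It is judged on the *service window* $W=\{t+1,\dots,t+w\}$, none of whose queries it has seen. Its answer is *valid* if PE is

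1. *no worse than* $\mathrm{PE}_0$: $\ c_W(\mathrm{PE})\le c_W(\mathrm{PE}_0)$; and
2. *an $\epsilon$-local optimum*: $\ c_W(\mathrm{PE})\le c_W(\tau(\mathrm{PE}))+\epsilon$ for all $\tau\in\mathcal T$.

We use two measures of how tame a stream is. The learner knows neither of them.

**Drift:** A stretch of the stream has *drift at most $V$* if, for every element PE and all windows $W,W'$ in the stretch of length at least $w_0$,
$$[c_W(\mathrm{PE})-c_W(\mathrm{PE}_0)]-[c_{W'}(\mathrm{PE})-c_{W'}(\mathrm{PE}_0)]\le V .$$

**Steadiness:** A random stream is *$n$-steady* if there is a function $\mathrm C\ge0$ on elements, with $\mathrm C[\mathrm{PE}_0]\le D$, that has the following property. For every PE, $\tau$ and $W$, given the queries before $W$, the inequality
$$\big|\,c_W(\mathrm{PE})-c_W(\tau(\mathrm{PE}))-(\mathrm C[\mathrm{PE}]-\mathrm C[\tau(\mathrm{PE})])\,\big|\le\epsilon/8\tag{1}$$
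fails with probability at most $2e^{-|W|/n}$.

In the setting of [GJ92], the queries are i.i.d., $\mathrm C$ is expected cost, and each difference $c(\mathrm{PE},\cdot)-c(\tau(\mathrm{PE}),\cdot)$ has range at most $\Lambda$. Recall Hoeffding's inequality [Hoe63]: an average of $w$ independent variables, each with range at most $b$, deviates from its mean by $z$ in a given direction with probability at most $e^{-2wz^2/b^2}$. Such streams are therefore $32(\Lambda/\epsilon)^2$-steady. With the same range bound, a finite ergodic Markov chain with mixing time $t_{mix}$ is $O(t_{mix}(1+\Lambda/\epsilon)^2)$-steady.[^1]

[^1]: After $u$ steps, the laws of the chain from any two starting points are within $2^{-\lfloor u/t_{mix}\rfloor}$ in total variation. So the conditional mean of a window's total cost difference is within $2\Lambda t_{mix}$ of its stationary value. Revealing the window $t_{mix}$ queries at a time gives a martingale with increments of size at most $3\Lambda t_mix$. Now apply Azuma's inequality [Azu67]: $k$ increments of size at most $b$ move a martingale by $z$ with probability at most $2e^{-z^2/(2kb^2)}$. For windows shorter than $t_{mix}(1+32\Lambda/\epsilon)$, the required bound exceeds 1.

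## 3 The S-PALO Algorithm

We begin with the guarantee, then give the code and analyze its three parts. Throughout, let
$$H\stackrel{def}{=}\frac1\delta+\ln\ln(K+2),\qquad N\stackrel{def}{=}\lceil D/\epsilon\rceil .$$

**Theorem 1** *In the framework of Section 2, on every stream,* S-PALO *halts with probability 1, and its answer is valid with probability at least $1-\delta$. It stores no queries, and evaluates $O(K(N^2+\ln t))$ elements on the $t$-th query. Moreover, the following hold for an absolute constant $A$.*

*(a) On every stream, with probability at least $1-\delta$, it halts by time $w_0\exp(AHD/\epsilon)$.*

*(b) Let $\epsilon\le V\le D$ and $T=w_0\,(D/\epsilon)\exp(AHV/\epsilon)$. If the first $T$ queries of a fixed stream have drift at most $V$, then with probability at least $1-\delta$ it halts by time $T$.*

*(c) On an $n$-steady stream, with probability at least $1-\delta$, it halts by time $A(w_0+n\ell)(N+\ell/\delta)$, where $\ell=\ln((K+N+n)/\delta)$.*

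*(d) Suppose the queries are i.i.d., the cost differences between neighbors have range at most $\Lambda$, and $w_0\ge8(\Lambda/\epsilon)^2\ln((K+1)/\delta)$. Then with probability at least $1-2\delta$, the expected cost of the returned element satisfies $\mathrm C[\mathrm{PE}]\le\mathrm C[\mathrm{PE}_0]$ and $\mathrm C[\mathrm{PE}]\le\mathrm C[\tau(\mathrm{PE})]+\epsilon$ for all $\tau\in\mathcal T$.*

It is convenient to work with *paths*: finite sequences $x$ of transformations, applied in order to $\mathrm{PE}_0$. We write $|x|$ for the length of $x$, $x\tau$ for its extension by $\tau$, and $o$ for the empty path. The cost of a path is that of the element it reaches.

A *proposal* is a pair $(x,W)$, issued just before $W$ begins. It is *sound* if
$$c_W(x)\le c_W(o)-\frac{\epsilon|x|}4\qquad\text{and}\qquad c_W(x)\le c_W(x\tau)+\frac{3\epsilon}4\quad\forall\tau\in\mathcal T.\tag{2}$$
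A sound proposal is a valid answer, and soundness can be checked once $W$ has ended.

S-PALO runs several hill-climbers side by side, and pays each according to the soundness of its proposals; see Figure 1. The climbers are defined in Subsections 3.2 and 3.3. Each has at most one unsettled proposal at a time, and only finitely many are active at any time.

> **Algorithm S-PALO**$(\mathrm{PE}_0,\epsilon,\delta,D,w_0)$
>
> - Run the climbers $\mathrm{FLAT}_j$ for $j\ge0$, and $\mathrm{ZOOM}_j$ for $0\le j\le\lceil\log_2(D/\epsilon)\rceil$. A climber with index $j$ starts with balance $B_j=\delta/(4(j+1)(j+2))$.
> - Draw $U$ uniformly from $(0,1)$. Let $S\leftarrow0$.
> - After each query:
>   1. *Settle* each proposal whose window has just ended. If its stake was $\sigma$, add $\sigma(\delta/2-F)$ to its climber's balance, where $F=1$ if it was unsound and $F=0$ otherwise.
>   2. Take the new proposals $(x,W)$ in a fixed order. For each, let its stake $\sigma$ be half its climber's balance, and let $S\leftarrow S+\sigma$. If $S\ge U$, halt and return the element reached by $x$ and the length $|W|$.

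Figure 1: Code for S-PALO

### 3.1 Deciding When to Stop

Give each settled proposal the *score* $\delta/5-F$.

**Lemma 1** *Fix the stream and the climbers' coins.*

*(i) The probability, over $U$, of returning an unsound proposal is at most $\delta$.*

*(ii) If a climber with index $j$ would have total score at least $\ln(1/B_j)$ by time $t$, then* S-PALO *halts by time $t$.*

**Proof:** Imagine the process running with the halting instruction removed. It then does not depend on $U$. Let $\sigma_k$ and $F_k$ belong to the $k$-th proposal, and let $S_k=\sigma_1+\dots+\sigma_k$. Each settlement multiplies a balance by
$$1+\delta/4-F/2\ \ge\ e^{\delta/5-F},\tag{3}$$
so balances stay positive. The initial balances total at most $\delta/2$.

Proposal $k$ is returned exactly when $S_{k-1}<U\le S_k$. This has probability at most $\sigma_k$, and probability 0 if $S_{k-1}\ge1$. For (i), it thus suffices to show that $\sum_{k\le m}\sigma_kF_k\le\delta$ whenever $S_{m-1}<1$.

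Consider the balances obtained by settling just the first $m-1$ proposals. All are positive, and one of them equals $2\sigma_m$. Hence
$$\sigma_m\le\frac\delta2+\frac\delta2S_{m-1}-\sum_{k<m}\sigma_kF_k ,$$
which gives the required bound.

For (ii), Equation 3 shows that the climber's balance reaches 1. No balance exceeds $\delta/2+(\delta/2)S$, so $S\ge1>U$ by then. □

Part (i) proves the error bound in Theorem 1, whatever the climbers do. It remains to show that some climber earns enough.

### 3.2 Climbing at a Fixed Scale

$\mathrm{FLAT}_j$ cuts time into blocks of length $2^jw_0$ and sleeps through the first. It holds a path $x$, initially $o$. After each later block $W$, it checks whether some $\tau$ has $c_W(x)-c_W(x\tau)>\epsilon/2$. If so, it replaces $x$ by $x\tau$. If not, it proposes $x$ for the next block.

**Proof of Theorem 1(c):** Let $M=3N+1+\lceil(5/\delta)\ln(1/B_j)\rceil$. Consider the event that, in each of the first $M$ active blocks, Equation 1 holds for every step of the path held during that block and for each of its $K$ extensions. That path is determined by earlier queries. So the event fails with probability at most
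$$2M(M+K)\exp(-2^jw_0/n).\tag{4}$$

Suppose the event holds. Each climb lowers $\mathrm C$ by more than $3\epsilon/8$, so there are at most $3N$ climbs. Each step of a proposed path then gains more than $\epsilon/4$ on the proposed block. A proposed $x$ also has $\mathrm C[x]-\mathrm C[x\tau]\le5\epsilon/8$ for every $\tau$, so no extension gains more than $3\epsilon/4$ on that block.

Thus every proposal settled in these $M$ blocks is sound, and there are at least $M-1-3N$ of them. By Lemma 1(ii), S-PALO halts by time $(M+1)2^jw_0$.

Take the least $j$ with $2^jw_0\ge A'n\ell$, for a large absolute constant $A'$. Then $j=O(\ell)$ and $M=O(N+\ell/\delta)$, and (4) is at most $\delta$. Since $2^jw_0=O(w_0+n\ell)$, the claim follows. □

### 3.3 Climbing across Scales

On an arbitrary stream, a climber with a fixed block length may lose in one block whatever it gained in the last. $\mathrm{ZOOM}_j$ therefore takes each new step inside a random sub-window of the previous one. Passing to a random sub-window preserves every element's cost in expectation, so earlier gains are kept.

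Its parameters are
$$L=2^{15+j},\quad s=2\lceil32+\ln(K+2)\rceil,\quad h=\lceil560/\delta\rceil,\quad\eta=\epsilon/128,\quad\kappa=\eta/s .$$
Notice that $\kappa\le\epsilon/8192$ and $\kappa\ln(2K+4)\le\eta$.

The climber maintains a probability distribution $\pi$ on finitely many paths. Define
$$g_W(y)=c_W(y)-c_W(o)+\frac{\epsilon|y|}2,\qquad\Phi(W,\pi)=\min_{y:\,\pi(y)>0}\Big[g_W(y)+\kappa\ln\frac1{\pi(y)}\Big].$$
As costs are non-negative, $\Phi\ge-D$. We say that $y$ *trails* in $(W,\pi)$ if its bracketed value exceeds $\Phi(W,\pi)+\eta$. The *family* of $x$ is $\{o,x\}\cup\{x\tau:\tau\in\mathcal T\}$.

> **Phase**$(W,\pi)$
>
> 1. Cut $W$ into $s$ equal consecutive pieces $W_1,\dots,W_s$. Let $\pi_1=\pi$. Obtain $\pi_{i+1}$ from $\pi_i$ by halving the weight of each path that trails in $(W_i,\pi_i)$, then renormalizing.
> 2. Draw $I$ uniformly from $\{1,\dots,s\}$, and draw $x$ from $\pi_I$. Let $\pi'$ be the equal mixture of $\pi_I$ and the uniform distribution on the family of $x$.
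> 3. Let $J_0=W_I$. For $k=0,\dots,h-1$, cut $J_k$ into its first half $J_k'$ and second half $J_k''$, and let $J_{k+1}$ be one of these, chosen by a fair coin.
> 4. Output $(J_h,\pi')$.
>
> **Test** at cut $k$: Let $\gamma(J)=g_J(x)+\eta-\Phi(J,\pi')$. The test *passes* if $\gamma(J_k')\le\epsilon/8$. In that case, propose $(x,J_k'')$.

Figure 2: One phase of $\mathrm{ZOOM}_j$

A *trial* occupies $w_0(s2^h)^L$ consecutive queries. It runs $L$ of the phases shown in Figure 2: the first on this whole window, and each later one on the output of its predecessor. It performs the test at exactly one of its $Lh$ cuts, chosen uniformly and independently of everything else.

A *round* consists of $N$ consecutive trials. It starts with $\pi$ concentrated on $o$, and each trial hands its final distribution to the next. $\mathrm{ZOOM}_j$ runs round after round, with fresh coins.

All of this can be done on-line. The random positions are drawn in advance, and $x$ and $\pi'$ depend only on queries that precede $W_I$. Every window that occurs has length at least $w_0$.

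The next two lemmas show that a phase either yields good proposals or lowers $\Phi$. In both, the stream and the input $(W,\pi)$ are fixed.

**Lemma 2** *Let $d_1=\Phi(W,\pi)-E[\Phi(W_I,\pi_I)]$. Then $d_1\ge0$, and $x$ trails in $(W_I,\pi_I)$ with probability at most $1/2+4d_1/\eta$.*

**Proof:** Let $y$ attain $\Phi(W,\pi)$. Put
$$b_i=\kappa\ln(1/\pi_i(y)),\qquad e_i=g_{W_i}(y)+b_i-\Phi(W_i,\pi_i)\ge0 ,$$
and let $\mu_i$ be the $\pi_i$-weight of the paths that trail in $(W_i,\pi_i)$. The weight of $y$ is halved only if $e_i>\eta$, and the normalizing divisor is $1-\mu_i/2$. Hence
$$b_{i+1}-b_i\le\frac{\kappa e_i}\eta+\kappa\ln\Big(1-\frac{\mu_i}2\Big)\le\frac{e_i}s-\frac{\kappa\mu_i}2 .$$
Since $g_W(y)$ is the average of the $g_{W_i}(y)$,
$$d_1=\frac1s\sum_{i=1}^se_i-\sum_{i=1}^{s-1}\frac{s-i}s(b_{i+1}-b_i)\ \ge\ \frac\kappa2\sum_{i=1}^{s-1}\frac{s-i}s\mu_i\ \ge\ \frac\eta{4s}\sum_{i\le s/2}\mu_i .$$
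The probability that $x$ trails is $\frac1s\sum_i\mu_i$, and the terms with $i>s/2$ contribute at most $1/2$. □

**Lemma 3** *Let $d=\kappa+\Phi(W,\pi)-E[\Phi(J_h,\pi')]$. A test at a uniformly chosen cut of the phase passes with probability at least $1/4-512d/\epsilon$. It makes an unsound proposal with probability at most $(6+32d/\epsilon)/h$.*

**Proof:** We first split $d$ into non-negative parts. Since $\pi'\ge\pi_I/2$, the quantity
$$Z=\kappa+\Phi(W_I,\pi_I)-\Phi(W_I,\pi')$$
is non-negative. Since a minimum of averages is at least the average of the minima, so is
$$\zeta_k=\Phi(J_k,\pi')-\tfrac12\big[\Phi(J_k',\pi')+\Phi(J_k'',\pi')\big].$$
With $d_2=E[Z]$ and $d_3=E[\sum_k\zeta_k]$, we have $d=d_1+d_2+d_3$. Also,
$$\tfrac12\big[\gamma(J_k')+\gamma(J_k'')\big]=\gamma(J_k)+\zeta_k .\tag{5}$$

Each $y$ in the family of $x$ has $\pi'(y)\ge1/(2K+4)$, so $\Phi(J,\pi')\le g_J(y)+\eta$ on every window $J$. That is,
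$$g_J(x)-g_J(y)\le\gamma(J).$$
Taking $y=x$ shows that $\gamma\ge0$. Taking $y=o$ and $y=x\tau$ shows that $(x,J)$ is sound whenever $\gamma(J)\le\epsilon/4$. (The first half of Equation 2 is trivial if $x=o$, and otherwise uses $|x|\ge1$.)

*Passing.* Let $G$ be the event that $x$ does not trail in $(W_I,\pi_I)$. On $G$ we have $g_{W_I}(x)\le\Phi(W_I,\pi_I)+\eta$, and hence $\gamma(J_0)\le2\eta+Z$. The coins of Step 3 are independent of $G$. So Equation 5 and $\gamma\ge0$ give, for each $k$,
$$E[\mathbf 1_G\,\gamma(J_k')]\le2E[\mathbf 1_G\,\gamma(J_{k+1})]\le2(2\eta+d_2+d_3).$$
By Markov's inequality, the probability that $G$ holds and the test does not pass is at most $1/4+16(d_2+d_3)/\epsilon$. By Lemma 2, $G$ fails with probability at most $1/2+512d_1/\epsilon$. This proves the first claim.

*Unsound proposals.* An unsound proposal at cut $k$ requires the event $X_k$ that $\gamma(J_k')\le\epsilon/8$ and $\gamma(J_k'')>\epsilon/4$. Let $\psi(z)=\min(z,3\epsilon/16)$, which is concave and 1-Lipschitz. If $z'\le\epsilon/8$ and $z''>\epsilon/4$, then
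$$\psi\Big(\frac{z'+z''}2\Big)-\frac{\psi(z')+\psi(z'')}2=\frac12\min\Big(z''-\frac{3\epsilon}{16},\ \frac{3\epsilon}{16}-z'\Big)\ge\frac\epsilon{32}.$$
Together with Equation 5, this gives
$$\psi(\gamma(J_k))+\zeta_k\ \ge\ \tfrac12\big[\psi(\gamma(J_k'))+\psi(\gamma(J_k''))\big]+\frac\epsilon{32}\mathbf 1_{X_k}.$$
Take expectations and sum over $k$. The $\psi$ terms telescope and lie in $[0,3\epsilon/16]$. Therefore $\frac\epsilon{32}\sum_k\Pr[X_k]\le\frac{3\epsilon}{16}+d_3$, which proves the second claim. □

**Lemma 4** *Fix the stream, and let $\epsilon\le V\le D$ and $2^j\ge V/\epsilon$. Suppose that $V=D$, or that the queries of a given round of $\mathrm{ZOOM}_j$ have drift at most $V$. Then the expected score of that round is at least $N\delta/80$.*

**Proof:** The round begins with $\Phi=0$ and ends with $\Phi\ge-D$. Between trials, the distribution is kept while the window is replaced. We claim that this raises $\Phi$ by at most $2V$.

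Under the drift hypothesis, each $g(y)$ rises by at most $V$, so the claim holds. If $V=D$, note that the distribution handed over gives $o$ weight at least $1/(2K+4)$. The new value of $\Phi$ is then at most $\eta$, and the rise is at most $D+\eta\le2V$.

Let $\bar d$ be the average of $E[d]$ over the $NL$ phases of the round. Telescoping, and using $D\le NV$, we obtain
$$\bar d\le\kappa+\frac{D+2NV}{NL}\le\kappa+\frac{3V}L\le\frac\epsilon{4096}.$$
Apply Lemma 3 to each phase, conditionally on its input. The round makes at least $N/8$ proposals in expectation, and at most $7N/h\le N\delta/80$ unsound ones. Its expected score is thus at least $N\delta/40-N\delta/80$. □

**Proof of the rest of Theorem 1:** For (a) and (b), fix the stream, and put $V=D$ in case (a). Let
$$j=\lceil\log_2(V/\epsilon)\rceil,\qquad R=\lceil51200\,\delta^{-2}\ln(1/B_j)\rceil .$$
The first $R$ rounds of $\mathrm{ZOOM}_j$ occupy $RNw_0(s2^h)^L$ queries. Here $L\le2^{16}V/\epsilon$, $\ln(s2^h)=O(H)$ and $\ln R=O(HV/\epsilon)$. For a large enough $A$, these rounds therefore end within the stated time, and Lemma 4 applies to each. (In case (a), the factor $N$ is absorbed into the exponential.)

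The scores of the rounds are independent and lie in $[-N,N]$. By Hoeffding's inequality, their sum is below $RN\delta/160$ with probability at most $\exp(-R\delta^2/51200)\le\delta$. As $RN\delta/160\ge\ln(1/B_j)$, Lemma 1(ii) gives (a) and (b). Letting $R\to\infty$ with $V=D$ shows that S-PALO halts with probability 1.

For (d), condition on the learner's coins and on the queries up to its halting time. The queries of the service window are still i.i.d. If $x$ is the returned path, then $c(x,\cdot)-c(o,\cdot)$ has range at most $|x|\Lambda$. By Hoeffding's inequality, except with probability $(K+1)\exp(-w_0\epsilon^2/(8\Lambda^2))\le\delta$,
$$\mathrm C[x]-\mathrm C[o]\le c_W(x)-c_W(o)+\frac{\epsilon|x|}4,\qquad\mathrm C[x]-\mathrm C[x\tau]\le c_W(x)-c_W(x\tau)+\frac\epsilon4\quad\forall\tau .$$
Equation 2 and Lemma 1(i) now give (d).

Finally, a phase adds at most $K$ paths to the support of $\pi$. So $\mathrm{ZOOM}_j$ tracks at most $1+NLK$ paths, which is $O(KN^2)$ in total over $j$. At time $t$, at most $1+\log_2t$ of the FLAT climbers are awake, and each tracks at most $K+2$ paths. Every decision and settlement uses only running totals of the costs of tracked paths. □

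## 4 Instantiation: Streams That Force a Long Wait

The waiting times in Theorem 1(a) and (b) are exponential. This section shows that every learner must pay the same exponent, even one that knows the cost function, stores all queries and has unlimited computing power. Subsection 4.1 describes the elements, Subsection 4.2 builds the ingredients of the stream, and Subsection 4.3 combines them.

**Theorem 2** *There are absolute constants $a,\delta_0>0$ with the following property. Let $K\ge3$, $\delta\le\delta_0$, $40\epsilon\le V\le D$ and $w_0\ge1$. Then there are a finite space of elements with $K$ transformations and a finite set of queries such that:*

- *all costs lie in $[0,2D]$, the initial element always costs $D$, and every stream has drift at most $V$;*
- *if a learner returns an invalid answer with probability at most $\delta$ on every stream, then on some stream it halts by time $w_0\exp(aHV/\epsilon)$ with probability at most $1/2$.*

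### 4.1 Tree Based PEs

In this section, let $L=\lfloor V/(40\epsilon)\rfloor\ge1$, and let $\Sigma$ be a set of at most $K-1$ *labels*. An element is a string $\alpha_1\cdots\alpha_j$ of at most $L$ labels, and $\mathrm{PE}_0$ is the empty string. There is one transformation that appends each label, and one that deletes the last label. A transformation that cannot be applied does nothing, and we pad $\mathcal T$ to size $K$ with identity maps.

A query is a tuple $q=(G^1,\dots,G^L)$ of subsets of $\Sigma$, where $G^i$ lists the labels that are *cheap* at depth $i$. Set
$$c(\alpha_1\cdots\alpha_j,\,q)=D+\sum_{i=1}^j\big(34\epsilon-40\epsilon\cdot\mathbf 1[\alpha_i\in G^i]\big).$$
The sum lies in $[-6\epsilon L,34\epsilon L]$, which gives the first item of Theorem 2.

The *share* of a label in a window, at a given depth, is the fraction of the window during which it is cheap there. Appending a label whose share is at least $0.9$ saves at least $2\epsilon$ on that window. So does deleting a last label whose share is at most $0.8$. In either case the element is not an $\epsilon$-local optimum.

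### 4.2 Unpredictable Signals

A *signal* is a random sequence $G_1,G_2,\dots$ of sets of cheap labels. It has *band* $[l,l']$ and *risk* $p$ if the following hold for every window $W=\{t+1,\dots,t+w\}$, given $G_1,\dots,G_t$.

**P1.** If $w\le l'$, then with probability at least $p$ some label has share at least $0.9$.

**P2.** If $w\ge l$, then each fixed label has share at most $0.8$ with probability at least $p$.

**Lemma 5** *For every real $l\ge1$ and integer $r\ge5$, there is a signal on $2^r$ labels with band $[l,(r-1)l/4]$ and risk $1/2$.*

**Proof:** Let $u=\max(1,\lfloor l/2\rfloor)$, so that $u\ge l/4$ and $u-1\le l/2$. Cut time into blocks of length $u$, and give block $i$ an independent fair bit $\xi_i$. The labels are the $r$-bit strings. A label is cheap during block $i$ if its bit number $i\bmod r$ equals $\xi_i$.

A window of length at most $(r-1)u$ meets at most $r$ consecutive blocks, so some label has share 1. This gives P1.

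If $w\ge l$, then at least $w-(u-1)\ge w/2$ times of $W$ lie in blocks that begin after $t$. By symmetry, with probability at least $1/2$, a fixed label fails to be cheap on at least half of those times. Its share is then at most $3/4$. □

**Lemma 6** *For every real $l\ge1$ and integer $m\ge1$, there is a signal on two labels with band $[l,2^{m-1}l]$ and risk $1/(6400(m+1))$.*

**Proof:** Let $u=\max(1,\lfloor l/40\rfloor)$ and $\rho=1/(1600(m+1))$. For $0\le i\le m$, the *intervals of scale $i$* are the sets $(z,z+40\cdot2^iu]$, where $z$ is a non-negative multiple of $2^iu$. The longest have length $Y=40\cdot2^mu\ge2^{m-1}l$. Independently, each interval is *present* with probability $\rho$ and receives a uniform label from $\{0,1\}$.

Exactly one label is cheap at each time $t'$. It is the label of the most recently begun present interval that contains $t'$, with ties going to the shorter interval. If there is no such interval, it is the parity of $\lceil t'/u\rceil$. Thus the cheap label is constant between consecutive multiples of $u$.

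Fix $W$. Call an interval *new* if $z\ge t$ and *old* otherwise. Condition on the old intervals, which determine $G_1,\dots,G_t$. Each time lies in at most $40(m+1)$ intervals, so the present new intervals cover at most $w/40$ times of $W$ in expectation. With probability at least $1/2$, they cover at most $w/20$.

Now choose one new interval $J$ and one label $\alpha$. With probability at least $\rho/4$, which is the claimed risk, $J$ is present with label $\alpha$ while the other present new intervals cover at most $w/20$ times of $W$. In that event, $\alpha$ is cheap on all but at most $w/20$ times of $J\cap W$. There are three cases.

*Case 1: $w\le Y$.* Let $i$ be least with $w\le40\cdot2^iu$, and let $J$ be the first new interval of scale $i$. It covers all of $W$ except an initial part of at most $2^iu-1$ times.

If $i\ge1$, or if $i=0$ and $w\ge l$, that part has at most $w/20$ times. So either label, as we choose, has share at least $0.9$ with probability at least $\rho/4$. This gives both P1 and P2.

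If $i=0$ and $w<l$, only P1 is needed. The initial part lies between consecutive multiples of $u$ and meets no new interval. If it is non-empty, it has a single cheap label, determined by the old intervals. Choosing that label as $\alpha$ (or either label, if the part is empty) gives share at least $0.95$.

*Case 2: $Y<w\le3Y$.* Only P2 is needed. The first new interval of scale $m$ covers at least $39Y/40\ge13w/40$ times of $W$. Give it the label opposite to the fixed one. The fixed label then has share at most $1-13/40+1/20<0.8$.

*Case 3: $w>3Y$.* Again only P2 is needed. No old interval meets the last $w-Y$ times of $W$. Each parity of $\lceil t'/u\rceil$ occurs at least $(w-Y-u)/2>0.3w$ times among them. So with probability at least $1/2$, each label has share at most $0.75$. □

### 4.3 The Waiting Time

**Proof of Theorem 2:** We have two sources of signals: Lemma 6 with $m+1=\lfloor1/(25600\delta)\rfloor$, and Lemma 5 with $r=\lfloor\log_2(K-1)\rfloor$, when this is at least 5. Use whichever gives the larger ratio $\beta=l'/l$. If $\delta_0$ is small enough, then the risk satisfies $p\ge4\delta$, while $\beta\ge100$ and $\ln\beta=\Omega(H)$.

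Put $l_j=w_0\beta^{L-j}$ for $0\le j\le L$, and $T=l_0/10$. Generate the stream from $L$ independent signals, the one at depth $j$ having band $[l_j,l_{j-1}]$. Also toss an independent fair coin. On heads, make every label cheap at depth 1 at all times after $T$. The queries up to time $T$ reveal nothing about this coin.

Suppose the learner halts at a time $t\le T$, returning an element of depth $j$ and a length $w\ge w_0=l_L$. One of the following holds.

- $j\ge1$ and $w\ge l_j$. On tails, P2 shows that deleting the last label saves at least $2\epsilon$ with probability at least $p$.
- $j<L$ and $w\le l_j$. On tails, P1 at depth $j+1$ shows that appending some label saves at least $2\epsilon$ with probability at least $p$.
- $j=0$ and $w>l_0=10T$. On heads, every label has share at least $0.9$ at depth 1, so appending it saves at least $2\epsilon$.

Given everything the learner has seen, its answer is therefore invalid with probability at least $p/2\ge2\delta$. Its overall error probability is at most $\delta$, so it halts by time $T$ with probability at most $1/2$. By averaging, the same is true for some fixed stream. Finally, $T\ge w_0\beta^{L/2}$ and $L\ge V/(80\epsilon)$. □

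With $V=D$, Theorems 1 and 2 determine the worst-case waiting time $T$ for $K\ge3$, $\delta\le\delta_0$ and $\epsilon\le D/40$:
$$\ln\frac T{w_0}=\Theta\Big(\frac D\epsilon\Big(\frac1\delta+\ln\ln K\Big)\Big).$$

## 5 Conclusion

**Comparison with earlier research:** PALO [GJ92, Gre96] and COMPOSER [GD92] assume independent samples from a fixed distribution. In that setting, samples can be saved by reusing them across steps. For example, $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ samples answer $k$ adaptively chosen statistical queries to accuracy $\alpha$ [GLL+26]. We claim no improvement on i.i.d. sample bounds. Unlike PALO, we also assume the bound $D$, and our bound grows with $1/\delta$ where PALO's grows with $\ln(1/\delta)$. A factor $1/\delta$ is unavoidable for any learner that is valid on all streams.[^2]

The closest result is that of Qiao and Valiant [QV21], which builds on [Dru13, QV19]. For $m$ models with losses in $[0,1]$ and any sequence of length $T$, they choose a window and a model whose expected excess loss is $O((\ln\ln m+\ln\ln T)/\ln T)$. By Markov's inequality, this gives an $\epsilon$-optimal model with confidence $1-\delta$ for some $T$ with
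$$\ln T=O\Big(\frac1{\epsilon\delta}\Big(\ln\ln (m+2)+\ln\frac1{\epsilon\delta}\Big)\Big).$$
Their problem is the case of ours in which every element neighbors every other, with $D=w_0=1$. There, Theorem 1 gives $\ln T=O(\frac1\epsilon(\frac1\delta+\ln\ln(m+2)))$. The term $\ln(1/(\epsilon\delta))$ disappears, and the contributions of $\delta$ and $m$ add instead of multiplying.

Theorem 1 also covers infinite spaces and unbounded costs, allows no slack in the comparison with $\mathrm{PE}_0$, and stops early on tame streams. The lower bound of [QV21] applies when the window is chosen in advance or when $m$ is superpolynomial in $T$. Theorem 2 concerns the local problem, and applies to every learner with as few as three transformations. Bowling and Zinkevich [BZ12] also study local optimality on arbitrary sequences, but bound the regret of a learner that may change its element at every step.

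Several of our ingredients come from earlier work. Using one half of a random-scale window to predict the other is due to Drucker [Dru13]. Running multiplicative weights [LW94] on blocks, and telescoping the best loss across scales, is the method of [QV21]; related nested constructions appear in [DDFG24, PR24]. The mixing in Step 2 of a phase follows [HW98]. The balances in Figure 1 are modelled on alpha-investing [FS08]. Private random stopping appears in [Dru13], and Lyu and Xu [LX26] use a cumulative stopping probability much like ours to select among strategies against an adaptive opponent.

**Contributions:** For non-negative costs and a bounded initial element, the two conclusions of the PALO theorem need no query distribution, once they are stated for a window that the learner announces. The main new step is a phase that finds a good element with only constant probability, and then obtains high confidence by testing that element at finer scales. One potential pays for both tasks, over a pool of elements that grows as the search proceeds. The resulting learner needs polynomially many queries on steady streams, and otherwise waits for a time whose exponent is proportional to the drift. Our constants are large and we have not tried to reduce them. In the range of Theorem 2, no learner can improve that exponent by more than a constant factor.

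[^2]: Take two mutually neighboring elements, with $D\ge4\epsilon$, and a constant stream on which the learner halts by time $T$ with probability at least $1/2$. Cut $[0,T]$ into intervals of $\lceil w_0/2\rceil$ times. Some element is returned during some interval with probability $\Omega(w_0/(T+w_0))$. Make that element $4\epsilon$ dearer than the other on all queries after that interval. Those answers become invalid, so $T+w_0=\Omega(w_0/\delta)$.
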